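# Exact Deterministic Reduction of Periodic Regime-Switching Stochastic Game-Theoretic Riccati Differential Equations: A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standard assumptions, the stabilizing solution of a periodic regime-switching stochastic game-theoretic Riccati differential equation is the limit of an infinite sequence of deterministic problems. This paper determines when finitely many deterministic problems give it exactly. The subproblems may have any size, any initial values, and any smooth dependence on the data and on earlier subproblems. For plants with real-analytic periodic coefficients we prove a dichotomy. Suppose that the control does not enter the diffusion, the state noise is scalar on the reachable subspaces, and the chain cannot return to a controlled regime after leaving it. Then at most three subproblems per regime suffice for all weights. For every other plant, each finite scheme fails outside a meagre set of smooth periodic weights. If such a plant has an irreducible chain, control in every regime and no conserved quadratic form, the failure extends to each single entry of the solution, even when arbitrary nonlinear subproblems of smaller dimension are admitted. We also give an explicit two-regime game whose solution cannot be reached by deterministic subproblems and algebraic operations.

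**Keywords:** Stochastic Game-Theoretic Riccati Differential Equations; Regime Switching; Deterministic Approximation; Cascade Decomposition; Lie Algebras of Vector Fields

## 1 Introduction

Zero-sum linear-quadratic games with multiplicative noise and Markovian switching lead to coupled game-theoretic Riccati differential equations (GTRDEs), whose stabilizing solution gives the equilibrium feedback [1, 2]. A deterministic Riccati equation is equivalent to a linear Hamiltonian system by Radon's lemma [3], so its periodic solutions can be found from a monodromy matrix. It is therefore natural to try to reduce the stochastic equation to deterministic ones.

Dragan and Aberkane [4] did this by approximation for $H_\infty$ problems. Wang [5] extended the method to general periodic regime-switching games: one freezes the noise and switching terms, solves deterministic equations, and repeats. Another iteration appears in [6]. For algebraic equations, Guo and Liang [7] found a symplectic structure in matrices of growing size. All these procedures are infinite. They leave open whether a better choice of subproblems, perhaps much larger ones, could give the exact solution in finitely many steps.

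We answer this question for every analytic periodic plant.

- **Classification (Theorem 3.3).** An exact finite reduction exists for an explicit class of *triangular* plants. For any other plant, each finite scheme works only on a meagre set of weights.
- **Indecomposability (Theorem 3.5).** Consider a non-triangular plant with $n$ states, $N$ regimes, an irreducible chain, control in every regime and no conserved quadratic form. To compute even one entry on a nonmeagre set of weights, a scheme must contain a subproblem that is not a linear or deterministic Riccati equation and has at least $Nn(n+1)/2$ unknowns. This is the size of the original equation.
- **An explicit game (Proposition 4.1).** For one game with scalar state and two regimes, no solution can be built from deterministic subproblems and algebraic operations.

These results concern exactness and place no limit on the accuracy of approximations. To our knowledge, no such classification was previously available.

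The classical obstruction to linearization is Lie's theorem on superposition rules [8], which asks for a finite-dimensional Lie algebra. It does not decide our question, because a cascade of Riccati equations can generate an infinite-dimensional one. Cascades were related to Lie ideals by Krener [9], and Lie algebras were used to rule out finite-dimensional filters in [10]. Our obstruction uses polynomial identities, and the growth comparison in Lemma 2.3 is an idea from [11, 12]. The rank-one argument in Theorem 3.5 is modelled on the classification of primitive pseudogroups [13]. Section 4 follows the Nishioka–Umemura method for Painlevé equations [14]. See [15] for irreducibility of generic algebraic differential equations.

Section 2 introduces the equations and the Lie-algebraic tools. Section 3 defines finite schemes and proves the two theorems. Section 4 treats the example.

## 2 Preliminary

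### 2.1 Notation

- $\mathbb S_n$ is the space of real symmetric $n\times n$ matrices. We put $V=\mathbb S_n^N$, with summands $V_1,\dots,V_N$ and dimension $d=Nn(n+1)/2$.
- $\mathbb K$ is the field of real meromorphic functions of $t\in\mathbb R$. Linear algebra in Sections 3.3 and 3.4 is over $\mathbb K$ unless a time is fixed.
- Vector fields have the bracket $[Y,Y']=DY'[Y]-DY[Y']$. For linear maps we write $[K,K']_{\rm m}=KK'-K'K$, which differs from it only in sign. The map $X\mapsto\lambda(X)E$ is denoted by $\lambda\otimes E$.
- $W_e$ is the Lie algebra of polynomial vector fields in $e$ variables over $\mathbb K$.
- For a Lie polynomial $w$ and a Lie algebra $\mathfrak a$, $w(\mathfrak a)$ is the linear span of the values of $w$ on $\mathfrak a$.
- A set is *meagre* if it is a countable union of nowhere dense sets.

### 2.2 The Regime-Switching Stochastic GTRDEs

Let $\eta_t$ be a Markov chain on $\{1,\dots,N\}$ with generator $(q_{ij})$, independent of the Brownian motions $w_1,\dots,w_r$. The *plant* is
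$$dx=(A_0x+B_0u)\,dt+\sum_{k=1}^r(A_kx+B_ku)\,dw_k ,$$
with coefficients evaluated at $(t,\eta_t)$. The vector $u\in\mathbb R^m$ contains the controls of both players. Throughout, $A_k(\cdot,i)$ and $B_k(\cdot,i)$ are **real-analytic and $\theta$-periodic**.

The running cost has the *weight* $Q=\begin{pmatrix}M&L\\L^\top&R\end{pmatrix}$. Weights range over the Fréchet space $\mathcal Q$ of smooth $\theta$-periodic functions with values in $\mathbb S_{n+m}^N$. Define
$$\begin{aligned}
\mathcal L[X](i)&=A_0^\top X(i)+X(i)A_0+\sum_{k=1}^rA_k^\top X(i)A_k+\sum_jq_{ij}X(j),\\
\Xi[X](i)&=X(i)B_0+\sum_{k=1}^rA_k^\top X(i)B_k,\qquad
\Pi[X](i)=\sum_{k=1}^rB_k^\top X(i)B_k .
\end{aligned}$$
The GTRDEs of [1, 5] are $\dot X+\mathcal F_Q(t,X)=0$, where, regime by regime,
$$\mathcal F_Q=\mathcal L[X]+M-(\Xi[X]+L)(R+\Pi[X])^{-1}(\Xi[X]+L)^\top. \tag{1}$$
We call this equation (1). A *solution* is any solution on an open interval on which $R+\Pi[X]$ is invertible. Our results thus cover the stabilizing solution of a game, as well as one-player and finite-horizon problems.

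Let $\Psi(t,\tau)$ be the evolution operator of $\dot X+\mathcal L[X]=0$. For $t\le\tau$ and the uncontrolled state $x$, Itô's formula gives
$$x_0^\top(\Psi(t,\tau)E)(i)\,x_0=\mathbb E\big[x(\tau)^\top E(\eta_\tau)x(\tau)\mid x(t)=x_0,\ \eta_t=i\big]. \tag{2}$$
In particular, $\Psi(t,\tau)$ preserves positive semidefiniteness.

Let $\Phi_i$ be the transition matrix of $A_0(\cdot,i)$. The *reachable subspace* $\mathcal R(t,i)$ is spanned by the vectors $\Phi_i(t,\tau)B_0(\tau,i)u$ with $\tau\in\mathbb R$ and $u\in\mathbb R^m$. Its dimension is constant in $t$. By analyticity, it is also spanned by the values at $t$ of $(d/dt-A_0)^cB_0u$, $c\ge0$. Regime $i$ is *controlled* if $B_k(\cdot,i)\not\equiv0$ for some $0\le k\le r$.

**Definition 2.1.** The plant is *triangular* if every regime $i$ satisfies:

- **(T1)** $B_k(\cdot,i)\equiv0$ for $1\le k\le r$.
- **(T2)** For all $t$ and $1\le k\le r$, the matrix $A_k(t,i)$ acts on $\mathcal R(t,i)$ as a scalar.
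- **(T3)** If $i$ is controlled, the chain cannot return to $i$ after leaving it.

**Definition 2.2.** A *conserved form* is a solution of $\dot X+\mathcal L[X]=0$ with $\Xi[X]\equiv0$ and $\Pi[X]\equiv0$.

For a conserved form, $x^\top X(t,\eta_t)x$ is a local martingale under every control.

### 2.3 Some Preliminary Results

The space $w(\mathfrak a)$ is invariant under every derivation $\delta$ of $\mathfrak a$. Indeed, $\delta w(a_1,a_2,\dots)$ is the coefficient of $\varepsilon$ in the polynomial $w(a_1+\varepsilon\delta a_1,a_2+\varepsilon\delta a_2,\dots)$. So if $\mathfrak a$ is an ideal of a larger algebra, then so is $w(\mathfrak a)$.

The algebra $W_e$ is simple. By differentiation, a nonzero ideal contains a nonzero constant field, and bracketing with such a field is surjective.

**Lemma 2.3.** *Let $e\ge1$. Let $\mathfrak v$ be a finite-dimensional real Lie algebra, or the algebra of smooth vector fields on an open subset of $\mathbb R^p$ with $p<e$. There is a real Lie polynomial $w$ such that $w(\mathfrak v)=0$ and $w(W_e)=W_e$.*

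*Proof.* Take variables $x_1,\dots,x_e,y,z$ and a large integer $h$. For $\alpha\in\{0,\dots,h-1\}^e$, put
$$y_\alpha=(\operatorname{ad}x_1)^{\alpha_1}\cdots(\operatorname{ad}x_e)^{\alpha_e}y .$$
For each set $J$ of such indices, put $w_J=\big(\prod_{\alpha\in J}\operatorname{ad}y_\alpha\big)z$, with the factors in a fixed order. These are $2^{h^e}$ Lie monomials of degree at most $\nu=eh^{e+1}+1$.

They are linearly independent as functions on $W_e$. To see this, use coordinates $\tau_a$ and substitute $x_a=\partial_a$, $y=f\partial_1$, and for $z$ a Taylor polynomial of high order of $\exp(\xi\tau_1)\partial_1$. The first component of $w_J$ at the origin is
$$\xi^{|J|}\prod_{\alpha\in J}\partial^\alpha f(0)+\text{lower powers of }\xi ,$$
and the numbers $\partial^\alpha f(0)$ are arbitrary.

On a finite-dimensional $\mathfrak v$, the $w_J$ are polynomial maps of degree at most $\nu$ in a fixed number of variables. They span a space of dimension $\nu^{O(1)}$.

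On vector fields in $\mathbb R^p$, each component of $w_J$ is a combination of products of at most $\nu$ partial derivatives of components of the arguments, of total order at most $\nu$. Put $\sigma=\lceil\nu^{1/(p+1)}\rceil$. There are $O(\sigma^p)$ derivatives of order at most $\sigma$, each occurring with exponent at most $\nu$. There are at most $\nu/\sigma$ other factors, each chosen in $\nu^{O(1)}$ ways. Hence the span has dimension at most $\exp O(\nu^{p/(p+1)}\log\nu)$.

Since $(e+1)p/(p+1)<e$, both bounds are below $2^{h^e}$ for large $h$. So a nontrivial combination $w$ of the $w_J$ vanishes on $\mathfrak v$. Then $w(W_e)$ is a nonzero ideal of the simple algebra $W_e$. ∎

We now attach a Lie algebra to the plant. Let $T=\partial_t-\mathcal L[X]\cdot\partial_X$. For a vector field $Y(t,X)$ on $V$, put
$$\nabla Y=[T,Y]=\partial_tY+\mathcal L[Y]-DY[\mathcal L[X]].$$
Thus $\nabla E=\dot E+\mathcal L[E]$ for a field constant in $X$, and $\nabla K=\dot K+[\mathcal L,K]_{\rm m}$ for a linear field.

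**Definition 2.4.** Let $\mathfrak g$ be the smallest $\nabla$-invariant $\mathbb K$-Lie algebra of polynomial vector fields on $V$ that contains the following fields with values in $V_i$:
$$(u^\top\Pi[X](i)u)^aE,\qquad \zeta v^\top+v\zeta^\top,\qquad \zeta\zeta^\top,\qquad\text{where }\zeta=\Xi[X](i)u. \tag{3}$$
Here $i$, $a\ge0$, $E\in V_i$, $u\in\mathbb R^m$ and $v\in\mathbb R^n$ are arbitrary.

In particular, $\mathfrak g$ contains all constant fields.

We will repeatedly use the following observation. Let $P\in\mathfrak g$ be linear and diagonalizable, with integer eigenvalues $a$ and eigenprojections $\pi_a$. For linear $K\in\mathfrak g$, the *component of degree $\omega$*,
$$\sum_{a-c=\omega}\pi_aK\pi_c,$$
belongs to $\mathfrak g$, because it is obtained from $K$ by applying a polynomial in $\operatorname{ad}P$.

## 3 The Main Results

### 3.1 Finite Schemes

**Definition 3.1.** A *finite scheme* consists of an integer $\kappa\ge0$, finitely many *stages*
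$$\dot Z_j=f_j(t,Q,\dots,Q^{(\kappa)},Z_1,\dots,Z_j),\qquad 1\le j\le s,$$
and an *output* $\psi(t,Q,\dots,Q^{(\kappa)},Z_1,\dots,Z_s)$. All these functions are smooth on open sets and may depend on the plant in any way. The *dimension* of a stage is the number of its scalar unknowns.

Stage $j$ is *deterministic* if $Z_j$ is a matrix of any size and
$$f_j=C_0+C_1Z_j+Z_jC_2+Z_jC_3Z_j ,$$
with coefficients depending smoothly on the arguments that precede $Z_j$.

Let $\Gamma$ be a linear map on $V$. The scheme *computes $\Gamma X$ at the weight $Q$* if, on some open interval, $\psi=\Gamma X$ for some solution of the stages and some solution $X$ of (1).

This definition is deliberately generous. Deterministic stages include all linear systems, hence Hamiltonian systems and coupled Lyapunov equations. Between stages one may invert or diagonalize matrices and apply any other smooth operation. Initial values are free, so all periodicity and stability conditions are granted at no cost.

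The $h$-th iterate of [5] is a scheme with $hN$ deterministic stages. Any finite number of Newton steps, started from a smooth function of the data, is also a scheme with deterministic stages.

### 3.2 An Obstruction to Exactness

Associate a Lie algebra $\mathfrak v_j$ with each stage. For a deterministic stage it is the finite-dimensional algebra of all fields $C_0+C_1Z+ZC_2+ZC_3Z$. For any other stage it is the algebra of all smooth vector fields in $Z_j$, on any open set.

**Proposition 3.2.** *Suppose a scheme computes $\Gamma X$ on a nonmeagre set of weights. Let $w_j$ be Lie polynomials with $w_j(\mathfrak v_j)=0$. Put $\mathfrak g^{(0)}=\mathfrak g$ and $\mathfrak g^{(j)}=w_j(\mathfrak g^{(j-1)})$. Then $\Gamma Y=0$ for every $Y\in\mathfrak g^{(s)}$.*

*Proof.* **Step 1: a large set of trajectories.** Write $y=(Z,X)$. Work in the second countable space with coordinates $(t,Q_0,Q_1,\dots,y)$, where $Q_j$ stands for $Q^{(j)}$. Smooth functions on it are understood to involve finitely many coordinates. Each successful computation traces an open arc in this space.

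For each member $O$ of a countable base, consider the set of weights that have an arc meeting $O$. Discard all weights in those of these sets that are meagre. Let $\Sigma$ be the union of the arcs of the remaining weights. Then $\Sigma\neq\emptyset$, and every open set meeting $\Sigma$ is met by the arcs of a nonmeagre set of remaining weights. We claim:

> $(*)$ If an open set $O$ meets $\Sigma$, the projection of $\Sigma\cap O$ to $(t,Q_0,\dots,Q_k)$ lies in no closed nowhere dense set $C$.

Otherwise, each weight in a nonmeagre set would satisfy $(t,Q(t),\dots,Q^{(k)}(t))\in C$ throughout some rational interval. For a fixed interval, the weights with this property form a closed set. It has empty interior, because adding small trigonometric polynomials and varying $t$ fills an open set of jets. This proves $(*)$.

**Step 2: high derivatives of the weight are unconstrained.** Choose a point of $\Sigma$ and smooth functions $g_1,\dots,g_\rho$ that vanish on $\Sigma$ near it and have independent differentials in $y$. Make the choice so that $\rho$ is as large as possible.

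Let $U$ be a small product neighbourhood of the point on which these properties hold and on which the scheme and $\mathcal F$ are defined. Take $k\ge\kappa$ such that $U$ and the $g_a$ involve no $Q_j$ with $j>k$. Let $\mathcal I$ be the ideal of smooth functions on $U$ vanishing on $\Sigma\cap U$. It contains the components of $\Gamma X-\psi$.

Every coordinate derivative in $Q_j$, $j>k$, preserves $\mathcal I$. Suppose instead that such a derivative of some $f\in\mathcal I$ is nonzero at a point of $\Sigma$. Near this point, $g_1=\dots=g_\rho=f=0$ defines a submanifold containing $\Sigma$, in finitely many coordinates $(t,Q_0,\dots,Q_{k'},y)$.

By maximality of $\rho$, the $y$-differentials of these $\rho+1$ functions are dependent at every nearby point of $\Sigma$. Such points are therefore critical for the projection of the submanifold to $(t,Q_0,\dots,Q_{k'})$. By Sard's theorem, the critical values from a compact neighbourhood form a compact null set. This contradicts $(*)$.

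**Step 3: lifting vector fields.** A *stage field* is a field $\sum_j c_j\partial_{Z_j}$ on $U$ such that $c_j$ depends only on $(t,Q_0,Q_1,\dots,Z_1,\dots,Z_j)$ and belongs to $\mathfrak v_j$ as a function of $Z_j$. Stage fields are closed under brackets and under differentiation in $t$ and the $Q_j$.

Consider fields in the variables $(t,Q_0,Q_1,\dots,X)$ whose $t$- and $Q_j$-components do not depend on $X$. Call such a field *liftable* if adding some stage field produces a field that preserves $\mathcal I$. Liftable fields form a Lie algebra and a module over the smooth functions of $(t,Q_0,Q_1,\dots)$.

Differentiation along arcs preserves $\mathcal I$. By Step 2 we may drop its terms $Q_{j+1}\partial_{Q_j}$ with $j>k$. Thus
$$D=\partial_t+\sum_{j=0}^kQ_{j+1}\partial_{Q_j}-\mathcal F_{Q_0}\partial_X$$
is liftable, and so are the components of $\partial_{Q_{k+1}}$. Since $[\partial_{Q_{j+1}},D]=\partial_{Q_j}$ componentwise, so are those of $\partial_{Q_k},\dots,\partial_{Q_0}$. Consequently $\partial_t-\mathcal F_{Q_0}\partial_X$ is liftable. So are all fields $(\partial_{Q_0}^\alpha\mathcal F_{Q_0})\partial_X$ with $|\alpha|\ge1$.

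**Step 4: passage to $\mathfrak g$.** Fix a point of $\Sigma\cap U$, with coordinates $t_*$, $Q_0=Q_*$ and $X_*$. Consider liftable fields of the form $Y(t,Q_0,X)\partial_X$. Set $Q_0=Q_*$ and take their Taylor series at $(t_*,X_*)$. Let $\mathfrak A$ be the set of formal series that agree with such series to every finite order.

Then $\mathfrak A$ is a Lie algebra and a module over analytic germs in $t$. It is invariant under bracketing with $\partial_t-\mathcal F_{Q_*}\partial_X$.

Let $\phi$ be a linear functional of finitely many Taylor coefficients that annihilates $\mathfrak A$. For constant $Q$, the expression $\phi(\mathcal F_Q)$ is rational in $Q$. All its derivatives vanish at $Q_*$, so it is constant. Put $R=(\varepsilon G)^{-1}$ and expand:
$$\mathcal F_Q=\mathcal L[X]+M+\sum_{a\ge0}(-\varepsilon)^{a+1}(\Xi[X]+L)\,G\,(\Pi[X]G)^a\,(\Xi[X]+L)^\top .$$
Hence $\phi$ annihilates $\mathcal F_{Q_*}-\mathcal L$ and each coefficient in the sum.

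These coefficients are polynomial in $G$, so we may take $G=uu^\top$ in regime $i$ and $G=0$ in the others. Separating the terms by their degree in $v=Lu$ shows that $\phi$ annihilates the fields (3). Therefore $\mathfrak A$ contains these fields and $\mathcal F_{Q_*}-\mathcal L$. In particular, $\mathfrak A$ is $\nabla$-invariant.

Each $Y\in\mathfrak g$ is built by finitely many operations. So $Y\in\mathfrak A$, unless $t_*$ lies in a discrete set of poles depending only on $Y$.

**Step 5: removing the stages.** Define $\mathfrak A_j$ as $\mathfrak A$ was defined, using only fields that have a lift with $c_1=\dots=c_j=0$. For lifts whose first $j-1$ stage components vanish, the $j$-th component of a bracket is the pointwise bracket in $\mathfrak v_j$. Hence $w_j(\mathfrak A_{j-1})\subset\mathfrak A_j$. By induction, each $Y\in\mathfrak g^{(s)}$ belongs to $\mathfrak A_s$, again outside a discrete set of times.

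A field whose lift has no stage components preserves $\mathcal I$ itself. Applying it to $\Gamma X-\psi$ gives $\Gamma Y(t_*,X_*)=0$ for $Y\in\mathfrak A_s$.

Finally, $\mathfrak g^{(s)}$ is an ideal of $\mathfrak g$, so it is closed under differentiation in $X$. For $Y\in\mathfrak g^{(s)}$, the polynomial $\Gamma Y(t_*,\cdot)$ therefore vanishes identically. This holds for all $t_*$ in an interval, apart from a discrete set. Thus $\Gamma Y=0$. ∎

### 3.3 Classification of the Exactly Reducible Plants

**Theorem 3.3.** *Let the plant be real-analytic and periodic.*

1. *If it is triangular, one scheme with at most $3N$ deterministic stages reproduces every solution of (1), on its whole interval, for every weight.*
2. *If it is not triangular, every finite scheme with deterministic stages computes $X$ only on a meagre subset of $\mathcal Q$.*

*Proof of 1.* Treat the communicating classes of the chain in an order in which each class can jump only to classes already treated. Absorb the known $X(j)$ into $M$. A class with no controlled regime gives one linear stage. By (T3), any other class is a single regime $i$.

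Change the state coordinates by a fundamental matrix of $A_0(\cdot,i)$ whose first columns span $\mathcal R(t,i)$. By (T1) and (T2), the new coefficients are
$$A_0=0,\qquad B_0=\begin{pmatrix}B'\\0\end{pmatrix},\qquad A_k=\begin{pmatrix}\alpha_kI&*\\0&*\end{pmatrix},\qquad B_k=0\qquad(k\ge1).$$
With $L'$ the upper block of $L$, the upper left block of (1) is
$$\dot X_{11}+\Big(q_{ii}+\sum_k\alpha_k^2\Big)X_{11}+M_{11}-(X_{11}B'+L')R^{-1}(X_{11}B'+L')^\top=0 .$$
This is a deterministic stage. Given $X_{11}$, the equation for $X_{21}$ is linear and does not involve $X_{22}$. Given both, the equation for $X_{22}$ is linear.

*Proof of 2.* We show that some subalgebra of $\mathfrak g$ maps onto $W_1$. Choose the $w_j$ by Lemma 2.3 with $e=1$. Then a subspace of $\mathfrak g^{(s)}$ maps onto $W_1$, so $\mathfrak g^{(s)}\ne0$. Proposition 3.2 with $\Gamma=I$ gives the conclusion.

It suffices to find a linear functional $\ell\neq0$ and fields $Y_a\in\mathfrak g$ with
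$$\ell(Y_a(X))=\ell(X)^a\qquad(a\ge0). \tag{4}$$
Indeed, the fields $Y\in\mathfrak g$ with $\ell(Y)\in\mathbb K[\ell]$ then form the required subalgebra.

**Step 1: noise depending on the control.** Suppose (T1) fails in regime $i$. Then $\ell(X)=u^\top\Pi[X](i)u$ is nonzero for some $u$, as one sees from $X(i)=I$. Choose $E\in V_i$ with $\ell(E)=1$. The fields $\ell^aE$ in (3) satisfy (4).

**Step 2: active vectors.** Now let $i$ be a controlled regime satisfying (T1). Define fields with values in $V_i$ by
$$\Lambda_C(X)=X(i)C+C^\top X(i),\qquad N_G(X)=X(i)GX(i).$$
Direct calculation gives
$$[\Lambda_A,\Lambda_C]_{\rm m}=\Lambda_{CA-AC},\qquad[\Lambda_C,N_G]=N_{CG+GC^\top}. \tag{5}$$
Call $b\in\mathbb K^n$ *active* if $\Lambda_{bv^\top}\in\mathfrak g$ for all $v$. The active vectors form a subspace. By (3), it contains some $b_0=B_0u\ne0$ with $N_{b_0b_0^\top}\in\mathfrak g$.

For every active $b$ we also have $N_{bb^\top}\in\mathfrak g$. To see this, take $v_0^\top b_0=1$ and bracket $N_{b_0b_0^\top}$ twice with $\Lambda_{bv_0^\top}$. This gives $N_G$ first with $G=G_1:=bb_0^\top+b_0b^\top$, and then with $G=(v_0^\top b)G_1+2bb^\top$.

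Fix an active $b\ne0$ and a vector $v$ with $v^\top b=1$. Put
$$p=bv^\top,\qquad P=\Lambda_p,\qquad \ell(X)=b^\top X(i)b,\qquad E=vv^\top\in V_i .$$
The map $P$ is diagonalizable, with eigenspaces $U_a$ and projections $\pi_a$ for $a=0,1,2$. Here $\pi_2=\ell\otimes E$ and $U_0=\{X:X(i)b=0\}$.

For every $C$ we have $\pi_0\Lambda_C\pi_2=0=\pi_2\Lambda_C\pi_0$. So the components of $\nabla P$ of degrees $-2$ and $2$ are $2\pi_0\mathcal L\pi_2$ and $-2\pi_2\mathcal L\pi_0$. Hence
$$\ell\otimes E'\in\mathfrak g,\qquad \ell'\otimes E\in\mathfrak g,\qquad\text{where } E'=\pi_0\mathcal L[E],\quad \ell'=\ell\mathcal L\pi_0. \tag{6}$$
With $a_k=(I-p)^\top A_k^\top v$ and $c_k=(I-p)A_kb$, these are given by
$$E'(i)=\sum_{k=1}^ra_ka_k^\top,\qquad E'(j)=q_{ji}vv^\top\quad(j\ne i),$$
$$\ell'(X)=\sum_{k=1}^rc_k^\top X(i)c_k+\sum_{j\ne i}q_{ij}\,b^\top X(j)b .$$

Since $E'(i)b=0$, we have $[N_{bb^\top},\ell^aE']=a\ell^{a+1}E'$. Thus $\ell^aE'\in\mathfrak g$ for all $a\ge0$. Suppose that
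$$\gamma:=\ell(\nabla^cE')\neq0\quad\text{for some }c, \tag{7}$$
and take the least such $c$. By the Leibniz rule, the fields $Y_a=\gamma^{-1}\nabla^c(\ell^aE')$ satisfy (4).

**Step 3: two situations in which (7) holds.**

(a) *Some $A_kb$, $k\ge1$, is not parallel to $b$.* Then
$$a_k^\top c_k=v^\top A_k^2b-(v^\top A_kb)^2$$
is nonzero for a suitable $v$ with $v^\top b=1$. Since $E'\in U_0$, we have $\ell(\nabla E')=\ell'(E')$. This is a sum of nonnegative terms, one of which is $(a_k^\top c_k)^2$.

(b) *The chain can return to $i$ after leaving it.* Choose $j\ne i$ reachable from $i$ with $q_{ji}>0$, and a time $t_0$ at which $b$ and $v$ have no pole. Put
$$\varphi(\tau)=b(t_0)^\top\big(\Psi(t_0,\tau)E'(\tau)\big)(i)\,b(t_0).$$
This function is analytic near $t_0$, and $\varphi^{(c)}(t_0)=\ell(\nabla^cE')(t_0)$.

Let $\bar x$ solve $\dot{\bar x}=A_0(t,\eta_t)\bar x$ with $\bar x(t_0)=b(t_0)$. It is the conditional mean of the uncontrolled state given the chain. By (2) and Jensen's inequality,
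$$\varphi(\tau)\ge q_{ji}\,\mathbb E\big[(v(\tau)^\top\bar x(\tau))^2\,\mathbf 1_{\{\eta_\tau=j\}}\mid\eta_{t_0}=i\big]>0$$
for $\tau>t_0$ close to $t_0$. So some derivative of $\varphi$ at $t_0$ is nonzero.

**Step 4: propagation along the reachable subspace.** It remains to treat a controlled regime $i$ that satisfies (T1) and (T3) but not (T2).

Let $V'$ consist of those $X$ that vanish in every regime other than $i$ that is reachable from $i$. By (T3), $V'$ is $\mathcal L$-invariant. Replace $\mathfrak g$ by the algebra of restrictions to $V'$ of its fields tangent to $V'$. This is a quotient of a subalgebra. It is $\nabla$-invariant and contains the generators of regime $i$, so Steps 2 and 3(a) apply to it.

We claim that some active vector is as in Step 3(a). Otherwise each $A_k$, $k\ge1$, acts on the active subspace as a scalar $\alpha_k$. Put
$$\tilde A_k=A_k-\alpha_kI,\qquad A=A_0+\sum_k\alpha_k\tilde A_k+\tfrac12\Big(q_{ii}+\sum_k\alpha_k^2\Big)I .$$
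On $V'$ we have $\mathcal L=\Lambda_A+\mathcal L'$, where $\mathcal L'[X](i)=\sum_k\tilde A_k^\top X(i)\tilde A_k$.

Fix an active $b\neq0$ and use the notation of Step 2. The range of $\mathcal L'$ lies in $U_0$. For $C=bv'^\top$, with $v'$ arbitrary, $\Lambda_C$ vanishes on $U_0$. Hence
$$\nabla\Lambda_C=\Lambda_{\dot C+CA-AC}+\mathcal L'\Lambda_C .$$
Subtracting fields of the form $\Lambda_{bv''^\top}$, we obtain
$$\Lambda_{b'v'^\top}+\mathcal L'\Lambda_C\in\mathfrak g,\qquad b'=(I-p)(\dot b-A_0b).$$
The second term vanishes on $U_0$ and takes values in $U_0$, so it has only components of negative degree. The first has only components of degrees $0$ and $1$, by (5) and $pb'=0$. Each term therefore belongs to $\mathfrak g$. Thus $b'$ is active, and so is $\dot b-A_0b$.

It follows that all vectors $(d/dt-A_0)^cB_0u$ are active. So $A_k$ is scalar on $\mathcal R(t,i)$ outside a discrete set of times, and by continuity at all times. This contradicts the failure of (T2). ∎

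**Remark 3.4.** A countable union of meagre sets is meagre. Part 2 therefore also covers procedures that choose among countably many schemes, or whose number of stages depends on the weight. In particular, for a non-triangular plant the iteration of [5] terminates only on a meagre set.

By Baire's theorem, the failures are dense in every open set of weights on which the stabilizing solution exists. The exceptional set cannot be omitted: a constant solution, for instance, can be supplied as an initial value.

### 3.4 Indecomposability

We now admit arbitrary nonlinear stages. Equation (1) is itself a stage of dimension $d$, so the bound in the next theorem is optimal.

**Theorem 3.5.** *Let the plant be real-analytic, periodic and not triangular. Suppose the chain is irreducible and every regime is controlled.*

1. *Suppose there is no nonzero conserved form. If each stage of a finite scheme is deterministic or has dimension less than $d$, then for every $\Gamma\ne0$ the scheme computes $\Gamma X$ only on a meagre set of weights.*
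2. *If there is a nonzero conserved form, a scheme with two stages of dimension less than $d$ reproduces every solution for every weight.*

*Proof of 2.* Let $\mathcal C\subset V$ be the space of values at time $0$ of conserved forms. It is nonzero, and it is proper because the regimes are controlled. Write $X=\Psi(t,0)(\xi'+\xi'')$, with $\xi''\in\mathcal C$ and $\xi'$ in a fixed complement. Since $\Xi[X]$ and $\Pi[X]$ do not depend on $\xi''$, the equation for $\xi'$ is closed. Then $\xi''$ is obtained by integration.

*Proof of 1.* We prove that $\mathfrak g$ consists of all polynomial vector fields on $V$. Lemma 2.3 with $e=d$ then gives $\mathfrak g^{(s)}=\mathfrak g$, and Proposition 3.2 applies. If $d=1$, then (T1) fails and the claim follows from (3). Assume $d\ge2$.

Call a regime *of type I* if it violates (T1), and *of type II* otherwise. Put
$$\ell_i(X)=u^\top\Pi[X](i)u\quad\text{(type I)},\qquad \ell_i(X)=b^\top X(i)b,\ \ b=B_0u\quad\text{(type II)},$$
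where $u$ is any vector for which $\ell_i\neq0$. Take $E_i\in V_i$ proportional to $vv^\top$, with $\ell_i(E_i)=1$. In type I let $P_i=2\ell_i\otimes E_i$. In type II let $P_i$ be the map $P$ of the preceding proof. In both cases $P_i\in\mathfrak g$, and its eigenprojection for the eigenvalue $2$ is $\ell_i\otimes E_i$. Moreover:

> $(\dagger)$ If $\ell_i(X)\ne0$, the images of $X$ under products of linear generators (3) of regime $i$ span $V_i$.

In type I this is immediate. In type II put $z=X(i)b$, so that $z^\top b\ne0$. One application gives all $zv^\top+vz^\top$. A second gives all $z'v'^\top+v'z'^\top$, where $z'=(z^\top b)v+(v^\top b)z$ is arbitrary.

**Step 1: no proper nonzero subspace is invariant under both $\nabla$ and the linear fields in $\mathfrak g$.** Suppose $S$ is such a subspace.

If some $\ell_i$ is nonzero on $S$, then $V_i\subset S$ by $(\dagger)$. Apply $\nabla$ to the identity matrix in $V_i$. The result has component $q_{ji}I$ in regime $j\ne i$, so $V_j\subset S$ whenever $q_{ji}>0$. Irreducibility of the chain gives $S=V$, a contradiction. Thus all $\ell_i$ vanish on $S$, for all choices of $u$. In particular $\Pi=0$ on $S$.

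We next show that $B_0^\top\Xi[X]=0$ for $X\in S$. In type II this has just been proved. In type I, put $z=\Xi[X](i)u$. By (3), $zv^\top+vz^\top\in S$ for all $v$. For $k,l\ge1$, the relation $\Pi[zz^\top]=0$ gives $B_l^\top z=0$. Then $\Pi[\nabla(zz^\top)]=0$ gives $B_l^\top A_k^\top z=0$.

The first of these conclusions applies equally to
$$\Xi[zv^\top+vz^\top](i)u'=(z^\top B_0u')v+(v^\top B_0u')z+\sum_{k=1}^r(v^\top B_ku')A_k^\top z .$$
It gives $(z^\top B_0u')B_l^\top v=0$ for all $u'$, $v$ and $l\ge1$. Hence $z^\top B_0=0$, as claimed.

On a suitable interval, $S$ defines an analytic family of subspaces $S(t)$ invariant under $\Psi$. A positive semidefinite $X\in S(t)$ has $X(i)B_k=0$ for $k\ge1$, because $\Pi[X]=0$. Then $B_0^\top X(i)B_0=0$, and so $\Xi[X]=0$.

If $\Xi=0$ on $S$, any nonzero solution of $\dot X+\mathcal L[X]=0$ in $S(t)$ is a conserved form. Otherwise $S$ contains some $zz^\top\ne0$. Evolving one of its nonzero values backward gives a positive semidefinite solution in $S(t)$, which is again conserved. In both cases the required identities extend to all times by analyticity. This contradicts the hypothesis.

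**Step 2: rank-one maps.** Call a functional $\lambda\ne0$ *good* if $\lambda\otimes Y\in\mathfrak g$ for all $Y\in\ker\lambda$. We use the following rule:

> $(\ddagger)$ If $\lambda$ is good, $\lambda(E)=1$, $\mu(E)=0$ and $0\ne\mu\otimes E\in\mathfrak g$, then $\mu$ is good.

Indeed, $\mu\otimes Y=[\lambda\otimes Y,\mu\otimes E]_{\rm m}$ for $Y\in\ker\lambda\cap\ker\mu$.

*One regime, of type I.* By (3), $\ell_1$ is good and $\ell_1\otimes E_1\in\mathfrak g$. In the two remaining cases we find two independent good functionals.

*At least two regimes.* Let $q_{ji}>0$ with $j\ne i$. Choose $E_i$ so that $\ell_j(E_i)\ne0$, where $E_i$ is read as a matrix in regime $j$. The component of $\nabla P_i$ of degree $-2$ for $P_i$ and degree $2$ for $P_j$ is
$$2q_{ji}\,\ell_j(E_i)\,\ell_i\otimes E_j .$$
Bracketing with the linear generators of regime $j$ and using $(\dagger)$ gives $\ell_i\otimes V_j\subset\mathfrak g$. Also,
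$$[\ell_j\otimes Y,\ell_i\otimes E_j]_{\rm m}=\ell_i\otimes Y\qquad(Y\in\ker\ell_i).$$
Following paths and cycles of the chain shows that every $\ell_i$ is good.

*One regime, of type II.* Step 4 of the preceding proof supplies an active $b$ that is not a common eigenvector of $A_1,\dots,A_r$. Use the notation of (6).

Let $v'^\top b=0$, and replace $v$ by $v+\varepsilon v'$. The coefficient of $\varepsilon^4$ in $E'$ is $\sum_k(v'^\top A_kb)^2\,v'v'^\top$. Its scalar factor equals $\ell'(v'v'^\top)$ and is nonzero for generic $v'$. Hence $\ell\otimes U_0\subset\mathfrak g$.

For such a $v'$, put $F_0=v'v'^\top$ and $F_1=vv'^\top+v'v^\top$, and scale $\ell'$ so that $\ell'(F_0)=1$. Let $\Lambda=\Lambda_{bv'^\top}$ and $\lambda=\ell'\Lambda$. Then $\Lambda E=F_1$, $\lambda(F_1)=2$ and $\lambda(E)=\lambda(F_0)=0$. The following maps lie in $\mathfrak g$:
$$\begin{aligned}
K_1&=[\Lambda,\ell'\otimes E]_{\rm m}=\ell'\otimes F_1-\lambda\otimes E,\\
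K_2&=[K_1,\ell\otimes F_0]_{\rm m}=\ell\otimes F_1+\lambda\otimes F_0,\\
K_3&=[K_1,K_2]_{\rm m}=2(\lambda\otimes F_1-\ell\otimes E-\ell'\otimes F_0).
\end{aligned}$$
Now $6K_2+[K_3,K_2]_{\rm m}=12\,\ell\otimes F_1$. These $F_1$ span $U_1$, so $\ell$ is good. By (6) and $(\ddagger)$, so is $\ell'$.

**Step 3: all linear fields.** Take a maximal independent family of good functionals containing those just found. Extend it to a dual basis $e_1^*,\dots,e_d^*$, the family being indexed by $J$. Suppose $|J|<d$.

In this basis, write $\nabla=d/dt+K_0$ on constant fields. By Step 1, the span of the $e_c$ with $c\notin J$ is not invariant. So there are $a\in J$ and a matrix $K$, either in $\mathfrak g$ or equal to $K_0$, such that
$$\mu=\sum_{c\notin J}K_{ac}e_c^*\ne0 .$$
If $|J|\ge2$, take another index $a'\in J$ and put $H=e_a^*\otimes e_a-e_{a'}^*\otimes e_{a'}$. This lies in $\mathfrak g$, being a commutator of two available maps. If $|J|=1$, we are in the first case of Step 2; choose $e_a=E_1$ and put $H=e_a^*\otimes e_a\in\mathfrak g$.

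The degree-one component of $K$ with respect to $H$ belongs to $\mathfrak g$. For $K=K_0$ this follows from $\nabla H=[K_0,H]_{\rm m}$. Subtracting its entries in the columns indexed by $J$ leaves $\mu\otimes e_a$. By $(\ddagger)$, $\mu$ is good, which contradicts maximality.

Thus $|J|=d$, and $\mathfrak g$ contains all traceless linear fields. Since $P_1$ has nonzero trace, $\mathfrak g$ contains all linear fields.

**Step 4: all polynomial fields.** As a module over the linear fields, the space of quadratic fields is the sum of two nonisomorphic irreducible modules. They are the divergence-free fields and the fields $\lambda(X)X$.

In type I, $\mathfrak g$ contains $\ell_1^2E_1$, with divergence $2\ell_1$. In type II it contains $N_{bb^\top}$, with divergence $(n+1)\ell_1$. Since $d\geq2$, neither has the form $\lambda(X)X$. So $\mathfrak g$ contains both modules.

In any linear coordinates $\tau_1,\dots,\tau_d$,
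$$[\tau_1^2\partial_1,\tau_1^a\partial_2]=a\tau_1^{a+1}\partial_2,\qquad
[\tau_1^a\partial_2,\ \tau_1\tau_2\partial_1+\tfrac a2\tau_2^2\partial_2]=\tau_1^{a+1}\partial_1 .$$
Hence $\mathfrak g$ contains $\lambda^aE$ for all $\lambda$, $E$ and $a$. These fields span all polynomial vector fields. ∎

**Remark 3.6.** For constant plants, the absence of conserved forms is the observability of the pair $(\mathcal L,(\Xi,\Pi))$. It holds if $A_k=0$ for $k\ge1$ and all regimes share a controllable pair $(A_0,B_0)$: differentiating $X(i)B_0=0$ repeatedly gives $X(i)A_0^cB_0=0$. It therefore holds on a nonempty Zariski-open set. So Theorem 3.5(1) applies to almost every constant plant with an irreducible chain, in all dimensions, provided $r\ge1$ or $N\ge2$.

## 4 An Explicit Example

Take $n=1$, $N=2$, no Brownian noise, and $q_{12}=q_{21}=1$. In both regimes let
$$A_0=\tfrac12,\qquad B_0=(1\ \ 1),\qquad L=0,\qquad R=\operatorname{diag}(-1,\tfrac12).$$
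With $M_1=2+\cos t$ and $M_2=1$, equation (1) for $(x,y)=(X(1),X(2))$ is
$$\dot x=x^2-y-M_1,\qquad \dot y=y^2-x-M_2. \tag{8}$$
The square $[1,3]^2$ is invariant backward in time, so by Brouwer's theorem it contains a periodic solution. The closed-loop Lyapunov matrix $\begin{pmatrix}-2x&1\\1&-2y\end{pmatrix}$ has nonnegative off-diagonal entries and row sums at most $-1$. This solution is therefore stabilizing.

For a single weight, arbitrary smooth functions of $t$ must be excluded, since one of them is the solution itself. We allow algebraic operations instead.

**Proposition 4.1.** *Let $\mathbb C(e^{\mathrm it})=\mathcal K_0\subset\dots\subset\mathcal K_s$ be differential fields of meromorphic germs at a point. Suppose each extension is algebraic, or is generated by the entries of a solution of a linear system or matrix Riccati equation, of any size, over the preceding field. Then no solution of (8) has both components in $\mathcal K_s$.*

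*Proof.* **Step 1: over a differential field $\mathcal K\supset\mathcal K_0$, no solution has transcendence degree one.** We may assume $\mathcal K$ algebraically closed. Suppose $\mathcal K(x,y)$ is the function field of a curve, and take a place where $x$ or $y$ has a pole. We use only $M_1\ne M_2$, so by symmetry assume that the pole order of $x$ is at least that of $y$.

Expand $y=\sum_{\alpha\le1}c_\alpha x^\alpha$ as a Puiseux series. Derivations extend uniquely to algebraic extensions, so we may differentiate termwise:
$$\sum\dot c_\alpha x^\alpha+\frac{\partial y}{\partial x}(x^2-y-M_1)=y^2-x-M_2 .$$
If $y$ is bounded, the left side is $o(x)$ while the right side is asymptotic to $-x$. If the leading exponent $\alpha$ lies in $(0,1)$, the left side has exponent $\alpha+1>\max(2\alpha,1)$. Both cases are impossible. So the leading exponent is $1$, and comparison of the terms in $x^2$ gives $c_1=1$.

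The difference $\delta=x-y$ satisfies
$$\dot\delta-(x+y+1)\delta=M_2-M_1\ne0 .$$
If $\delta\sim cx^\beta$ with $\beta<1$, the left side is asymptotic to $(\beta-2)cx^{\beta+1}$. Hence $\beta=-1$. Thus $\delta$ vanishes at every pole of $x$ or $y$. It has a zero and no pole, so $\delta=0$, a contradiction.

**Step 2: no solution is algebraic over $\mathcal K_0$.** Otherwise, with $z=e^{\mathrm it}$, the form $x\,dt=x\,dz/(\mathrm iz)$ is meromorphic on a compact Riemann surface covering the $z$-sphere. Write $e$ for the ramification index at a point.

At a pole of $x$ or $y$ over $z\neq0,\infty$, equation (8) forces any component of maximal pole order to be asymptotic to $-1/(t-t_0)$. So the residue of $x\,dt$ is $-e$ or $0$.

Over $z=\infty$, differentiation in $t$ does not increase pole orders. The second equation prevents $y$ from having a pole of order at least that of $x$. The first then gives $x^2\sim z/2$ and $y=o(x)$. Using $x^2-M_1=\dot x+y$ and $\dot x\sim\mathrm ix/2$, we find
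$$x=\pm\sqrt{z/2}+\mathrm i/4+o(1).$$
The residue is $-e/4$. Over $z=0$ the same calculation gives $x=\pm(2z)^{-1/2}-\mathrm i/4+o(1)$, and the residue is again $-e/4$. The sum of all residues is negative, which contradicts the residue theorem.

**Step 3: the tower.** Suppose $x,y\in\mathcal K_s$. By Step 2, there is a last field $\mathcal K$ in the tower over which $(x,y)$ is not algebraic. By Step 1, its transcendence degree over $\mathcal K$ is two.

After an extension of the ambient field, $(x,y)$ is algebraic over $\mathcal K(\Phi)$, where $\Phi$ is a matrix solution of a linear system over $\mathcal K$. For a Riccati step $\dot Z=C_0+C_1Z+ZC_2+ZC_3Z$, adjoin an invertible $U$ with $\dot U=-(C_2+C_3Z)U$ and let $\Phi$ consist of $U$ and $ZU$.

Adjoin a square matrix $\Phi'$ of new indeterminates, differentiated according to the same linear system. The pair $(x,y)$ still has transcendence degree two over $\mathcal K(\Phi')$. The entries of $\Phi'^{-1}\Phi$ are constants, and adjoining all of them makes $(x,y)$ algebraic.

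Adjoin these constants one at a time. Each intermediate field is differential, and each step lowers the transcendence degree by at most one. At some step it equals one, contradicting Step 1. ∎
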